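# Sharp lower bounds for prediction in linear regression with infinitely many parameters when few covariates can be read

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in linear regression with infinitely many independent sub-Gaussian covariates and Gaussian errors of known variance. The $n$ responses are given, but only $nm$ covariate values can be read, in any data-dependent order. For ellipsoids with monotone weights of order $k^\beta$, $\beta>0$, we prove a minimax lower bound. If $\exp\sqrt{\ln n}\le m\le n$, a single method attains it asymptotically, with the exact constant, on all these ellipsoids. For the weights $k^\beta$ and $m^{2\beta+1}=o(n)$, the bound is an explicit multiple of $[nm\ln(n/m^{2\beta+1})]^{-\beta/(\beta+1)}$, and reading plans fixed in advance lose the logarithm. In particular, the restriction $\beta>1/2$ in the sharp adaptation theorem of Goldenshluger and Tsybakov cannot be removed by any method that reads no more values than theirs.

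*AMS subject classifications.* 62G05, 62G20, 62L05.

*Key words and phrases.* Linear regression with infinitely many parameters, Pinsker's bound, adaptive prediction, outcome-dependent sampling, van Trees inequality.

## 1. Introduction

Suppose that $n$ independent cases follow the model

$$
y(t)=\sum_{k=1}^\infty\theta_kx_k(t)+\varepsilon(t),\qquad t=1,\dots,n.\tag{1}
$$

Here the covariates $x_k$ are independent and standardized, the error $\varepsilon$ is $\mathcal N(0,\sigma^2)$, and the unknown sequence $\theta$ lies in an ellipsoid

$$
\Theta(a,L)=\Big\{\theta:\sum_ka_k^2\theta_k^2\le L^2\Big\}.
$$

The response $y(n+1)$ of a new case is to be predicted from its covariates. Every case carries infinitely many covariates, so any feasible method has to decide which of the values $x_k(t)$, $t\le n$, it will look at.

Shibata (1981) and Breiman and Freedman (1983) studied least squares fitted to an initial segment of the covariates. Goldenshluger and Tsybakov (2003) identified the asymptotic minimax risk with the value $r_n$ of Pinsker (1980). Theorem 2 of Goldenshluger and Tsybakov (2001) states that a blockwise Stein predictor attains $r_n$ adaptively when $a_k\asymp k^\beta$ and $\beta>1/2$. That predictor reads about $\sqrt n/\ln n$ covariates in each case. One may ask whether fewer readings would do, and whether the same number, better placed, would cover $\beta\le1/2$.

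We answer both questions by finding the exact asymptotics of the minimax risk when $m$ values per case can be read on average and may be chosen sequentially. The covariates are assumed sub-Gaussian and $\sigma$ is known. The lower bound holds for $1\le m\le n$, and it is attained adaptively for $\exp\sqrt{\ln n}\le m\le n$. In the latter range, and for $a_k=k^\beta$, the conclusions are these.

- The value $r_n$ can be attained if and only if $m$ is asymptotically at least the length $d_n$ of Pinsker's filter. For $m\asymp\sqrt n/\ln n$ this means exactly $\beta>1/2$.
- If $m=o(d_n)$, the minimax risk has order $[nm\ln(n/m^{2\beta+1})]^{-\beta/(\beta+1)}$. It is attained by reading mainly the cases with the largest preliminary residuals.
- If $m=o(d_n)$ and the readings are chosen before any data are seen, the best order is $(nm)^{-\beta/(\beta+1)}$. If they are also chosen without knowing $\beta$, then for almost every $\beta$ the order is no better than $(nm/\ln n)^{-\beta/(\beta+1)}$ along a subsequence.

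The closest earlier result is due to Belitser (2015). He minimized the linear minimax risk in the Gaussian sequence model over nonrandom allocations of a measurement budget. Our optimization problem for plans fixed in advance is essentially his. Regression with a budget of attributes was studied by Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) and Hazan and Koren (2012), who give finite dimensional, distribution-free bounds without exact constants.

The benefit of measuring extreme cases is known in genetics as selective genotyping, and the function $\psi$ below is the efficiency found there for one small effect [Lander and Botstein (1989), Darvasi and Soller (1992)]. Tao, Zeng and Lin (2020) derive optimal two-phase designs for small effects in parametric regression models. What we add is a lower bound against all sequential plans in the infinite dimensional model, its adaptive attainment, and the price of adaptation for fixed plans.

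Section 2 describes the methods and states the results. Section 3 collects the tools, chiefly a bound on the information that a sequential plan can gather about one coefficient. Section 4 gives the main proofs, and two auxiliary lemmas are proved in the Appendix.

## 2. Prediction under a reading budget

A *plan* starts from the responses $y(1),\dots,y(n)$ and an independent randomizing variable $\omega$. At each step it either stops or reads a new entry $x_k(t)$, $t\le n$, and its choice is a measurable function of everything seen so far. The *record* is everything seen when the plan stops.

A plan has *budget* $m$ if it never reads more than $nm$ entries. It is *fixed* if the set of entries read depends on $\omega$ only. A *method* consists of a plan and a predictor $\hat y$, which is a function of the record and of $\{x_k(n+1)\}$. Its maximal risk is

$$
\mathscr R[\hat y;\Theta(a,L)]=\sup_{\theta\in\Theta(a,L)}\mathbb E_\theta[\hat y-y(n+1)]^2-\sigma^2 .
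$$

The budget $m=m_n$ may depend on $n$, while $a$, $L$, $\sigma$ and the law of the covariates do not. Our first two conditions are those of Goldenshluger and Tsybakov (2001). The third is their condition on the ellipsoid, with $\beta>0$ in place of $\beta>1/2$.

**Assumption 1.** The $x_k$ are independent, $\mathbb Ex_k=0$, $\mathbb Ex_k^2=1$, and $\sup_k\mathbb E\exp(Hx_k^2)\le c_*<\infty$ for some $H>0$.

**Assumption 2.** The error $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of the covariates, and $\sigma>0$ is known.

**Assumption 3.** The sequence $a$ is nondecreasing, and $a_{\min}k^\beta\le a_k\le a_{\max}k^\beta$ for some positive $\beta$, $a_{\min}$ and $a_{\max}$.

Let $\xi\sim\mathcal N(0,1)$ have density $\varphi$, and define $z(u)$ by $\mathbb P\{|\xi|>z(u)\}=u$, $z(u)\ge0$. Put $\psi(0)=0$ and

$$
\psi(u)=\mathbb E\big[\xi^2\mathbf 1\{|\xi|>z(u)\}\big]=u+2z(u)\varphi(z(u)),\qquad 0<u\le1 .
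$$

Since $\psi'(u)=z^2(u)$, the function $\psi$ is concave and strictly increasing. Also $u\le\psi(u)\le1$, and $\psi(u)\sim2u\ln(1/u)$ as $u\to0$.

Let $\mathscr U_m$ be the set of sequences $u=\{u_k\}$ in $[0,1]$ with $\sum_ku_k\le m$. One should think of $u_k$ as the fraction of cases in which $x_k$ is read. With the convention $0/0=0$, define

$$
F(c,u)=c^2L^2+\frac{\sigma^2}n\sum_{k=1}^\infty\frac{(1-ca_k)_+^2}{\psi(u_k)},\qquad
r_{n,m}=\inf_{c>0,\ u\in\mathscr U_m}F(c,u).\tag{2}
$$

Let $F^0$ and $r^0_{n,m}$ be the same quantities with $u_k$ in place of $\psi(u_k)$. Replacing $\psi(u_k)$ by $1$ gives Pinsker's value

$$
r_n=\frac{\sigma^2}n\sum_k(1-c_na_k)_+,\qquad\text{where}\quad\frac{\sigma^2}n\sum_ka_k(1-c_na_k)_+=c_nL^2 .\tag{3}
$$

Thus $r_n\le r_{n,m}\le r^0_{n,m}$.

**Theorem 1.** *Let Assumptions 1–3 hold and $1\le m\le n$. Then every method with budget $m$, even one that depends on $a$, $L$ and the law of the covariates, satisfies*

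$$
\mathscr R[\hat y;\Theta(a,L)]\ge r_{n,m}(1+o(1)),\qquad n\to\infty .
$$

*If its plan is fixed, the same is true with $r^0_{n,m}$ in place of $r_{n,m}$.*

We now construct, for large $n$, a method that attains this bound. By rescaling the responses we may take $\sigma=1$. Write

$$
\lambda=\ln n,\qquad\Lambda=\exp(\lambda^{1/4}),\qquad
\kappa_1=\lfloor\exp(\sqrt\lambda/2)\rfloor,\qquad\kappa_{j+1}=\kappa_j+\lfloor\kappa_j/\lambda\rfloor .
$$

Note that $\Lambda$ grows faster than every power of $\lambda$, and $\kappa_1$ faster than every power of $\Lambda$. Let $J$ be the first index for which $N=\kappa_{J+1}\ge\sqrt{nm}$, and define the blocks

$$
B_0=\{1,\dots,\kappa_1\},\qquad B_j=\{\kappa_j+1,\dots,\kappa_{j+1}\},\quad j=1,\dots,J .
$$

The size of $B_j$ is $n_j$, and the subscript $(j)$ denotes the restriction of a sequence to $B_j$. Put

$$
\nu=\lfloor n/\lambda\rfloor,\qquad\nu_j=\lfloor n\lambda^{-4}\min(1,m/\kappa_j)\rfloor,\qquad V_j=n_j/\nu_j,\qquad G=2\lceil8\lambda\rceil+1 .
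$$

*First stage.* Read $B_0$ in all cases, and let $\bar\theta_{(0)}$ be the mean of $x_{(0)}(t)y(t)$ over $t\le\nu$.

For each $j\ge1$, read $B_j$ in the first $2G\nu_j\le\nu$ cases. Split these cases into $G$ pairs of groups of size $\nu_j$, and compute the mean of $x_{(j)}(t)y(t)$ in each group. Let $\bar\theta_{(j)}$ be the first of these means. Let $\bar E_j$ be the median, over the $G$ pairs, of the inner product of the two means. We estimate $E_j=\|\theta_{(j)}\|^2$ by

$$
\hat E_j=(\bar E_j-V_j/\Lambda)_+ .
$$

*Second stage.* Let $(\hat u,\hat h)$ be a measurable minimizer of

$$
\hat R(u,h)=\sum_{j=1}^J\Big[(1-h_j)^2\hat E_j+\frac{n_jh_j^2}{n\psi(u_j)}\Big]
$$

subject to

$$
0\le h_j\le1,\qquad n^{-1}\le u_j\le1,\qquad\sum_{j=1}^Jn_ju_j\le(1-4/\lambda)m .\tag{4}
$$

For $t>\nu$ compute the residual $e(t)=y(t)-\sum_{k\in B_0}\bar\theta_kx_k(t)$, and read $B_j$ in case $t$ if $|e(t)|>z(\hat u_j)$. Put

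$$
\tilde\theta_{(j)}=\frac1{(n-\nu)\psi(\hat u_j)}\sum_{t=\nu+1}^nx_{(j)}(t)\,e(t)\,\mathbf 1\{|e(t)|>z(\hat u_j)\}.
$$

Define $\hat\theta_k=0$ for $k>N$, and

$$
\hat\theta_{(j)}=\begin{cases}\bar\theta_{(j)},&\text{if }j=0\text{ or }\hat E_j\ge\Lambda V_j,\\ \hat h_j\tilde\theta_{(j)},&\text{otherwise.}\end{cases}
$$

Let $\hat\theta^*$ be the projection of $\hat\theta$ onto the ball $\{\|\theta\|\le\lambda\}$. If the second stage would take the number of readings above $nm$, omit it and put $\hat\theta^*=0$. The predictor is

$$
\hat y^*=\sum_{k=1}^N\hat\theta^*_kx_k(n+1).\tag{5}
$$

This method depends only on $n$, $m$ and $\sigma$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and $\exp\sqrt{\ln n}\le m\le n$. Then the method (5) has budget $m$ for large $n$, and for every $L>0$ and every $a$ satisfying Assumption 3,*

$$
\mathscr R[\hat y^*;\Theta(a,L)]\le r_{n,m}(1+o(1)),\qquad n\to\infty .
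$$

*The value $r^0_{n,m}(1+o(1))$ is attained by a method with budget $m$ whose plan is fixed and depends on $(a,L)$.*

For $a_k=k^\beta$ we write $\Theta_\beta(L)$ for the ellipsoid. The length of Pinsker's filter is then

$$
d_n=c_n^{-1/\beta}\sim\Big(\frac{(\beta+1)(2\beta+1)L^2n}{\beta\sigma^2}\Big)^{1/(2\beta+1)} .
$$

**Theorem 3.** *Let $a_k=k^\beta$, $\beta>0$, and $1\le m\le n$.*

(i) *We have $r_{n,m}/r_n\to1$ if and only if $\liminf m/d_n\ge1$.*

(ii) *If $m/d_n\to0$, then*

$$
r_{n,m}\sim\big[(\beta+1)L^2\big]^{1/(\beta+1)}\Big(\frac{\beta\sigma^2}{nm\ln(n/m^{2\beta+1})}\Big)^{\beta/(\beta+1)} .\tag{6}
$$

*The same formula gives $r^0_{n,m}$ when the logarithm is replaced by $\beta+1$.*

By Theorem 2, a sequential plan loses nothing asymptotically by not knowing the ellipsoid. A fixed plan can lose a logarithmic factor.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

(i) *Take any sequence of fixed plans with budgets $1\le m\le n$. For Lebesgue almost every $\beta>0$, every $L>0$ and all predictors based on these plans,*

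$$
\limsup_{n\to\infty}\Big(\frac{nm}{\ln n}\Big)^{\beta/(\beta+1)}\mathscr R[\hat y;\Theta_\beta(L)]>0 .
$$

(ii) *If $\exp\sqrt{\ln n}\le m\le n$, there is one method with a fixed plan and budget $m$ such that, for all $\beta>0$ and $L>0$,*

$$
\mathscr R[\hat y;\Theta_\beta(L)]=O\Big(r_n+\Big(\frac{\ln n}{nm}\Big)^{\beta/(\beta+1)}\Big).
$$

**Remark 1.** Let $m\asymp\sqrt n/\ln n$, which is the budget of Goldenshluger and Tsybakov (2001). By Theorems 1–3, the minimax risk on $\Theta_\beta(L)$ is

- asymptotic to $r_n$ if $\beta>1/2$;
- of order $r_n(\ln n/\ln\ln n)^{1/3}$ if $\beta=1/2$;
- of order $n^{-3\beta/(2\beta+2)}$, and so of larger order than $r_n$, if $\beta<1/2$.

Their range of $\beta$ is therefore the largest possible for their budget. Outside that range their predictor can be improved. It ignores all coefficients beyond the $m$th, so its maximal risk is at least of order $n^{-\beta}(\ln n)^{2\beta}$.

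**Remark 2.** Suppose that the supply of cases is unlimited, and that at most $Q$ training values can be read, responses included. The minimax risk on $\Theta_\beta(L)$ is then asymptotic to

$$
\big[(\beta+1)L^2\big]^{1/(\beta+1)}\Big(\frac{\beta\sigma^2}{Q\ln Q}\Big)^{\beta/(\beta+1)},\qquad Q\to\infty,
$$

and it is attained without knowledge of $\beta$ and $L$. Indeed, any such method touches at most $Q$ cases. Numbering them in order of first contact, we can apply Theorem 1 with $n=Q$ and $m=1$. For the upper bound, apply Theorem 2 with $m=\lceil\exp\sqrt{\ln Q}\rceil$ and $n=\lfloor Q/(m+1)\rfloor$. Formula (6) gives the displayed value for both choices.

## 3. The main tools

From now on $\sigma=1$, Assumptions 1–3 are in force, $1\le m\le n$, and $n$ is large. Positive constants $C$ may depend on $a$, $L$, $H$ and $c_*$, but not on $n$, $m$, $\theta$ or the method. Assumption 1 implies the standard bound

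$$
\mathbb P\Big\{\Big|\sum_kv_kx_k\Big|>s\|v\|\Big\}\le2\exp(-s^2/C),\qquad v\in\ell_2,\ s>0 .\tag{7}
$$

### 3.1. *A dual expression for the risk*

Define

$$
\Phi(\tau,u)=\sum_k\frac{\tau_k^2}{1+n\psi(u_k)\tau_k^2},\qquad
D=\min\big\{n^{1/(2\beta+1)},(nm)^{1/(2\beta+2)}\big\},
$$

and let $\Phi^0$ be $\Phi$ with $u_k$ in place of $\psi(u_k)$. Observe that

$$
D\ge n^{1/(2\beta+2)},\qquad D^{-2\beta}=\frac Dn\max\Big(1,\frac Dm\Big).\tag{8}
$$

**Lemma 1.** (i) *We have $r_{n,m}=\max_{\tau\in\Theta(a,L)}\inf_{u\in\mathscr U_m}\Phi(\tau,u)$, and the maximum is attained at a nonnegative nonincreasing sequence. The same holds for $r^0_{n,m}$ and $\Phi^0$.*

(ii) *We have $r_{n,m}\ge D^{-2\beta}/(C\lambda)$.*

The proof is in the Appendix.

### 3.2. *Information gathered by a sequential plan*

For a given plan, put

$$
u_k(\theta)=\frac1n\sum_{t=1}^n\mathbb P_\theta\{x_k(t)\text{ is read}\}.
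$$

Two effects have to be controlled. The plan may use the other covariates and the other cases to locate informative entries. In addition, the responses carry information about $\theta_k$ even in the cases where $x_k$ is not read.

**Lemma 2.** *There is $\vartheta_0>0$, depending only on $H$, with the following property. If $|\theta_k|\le\vartheta_0$, there is a random variable $S$ with $\mathbb E_\theta S=0$ such that $\partial\mathbb E_\theta T/\partial\theta_k=\mathbb E_\theta(TS)$ for every bounded function $T$ of the record, and*

$$
\mathbb E_\theta S^2\le(1+\delta)\,n\psi(u_k(\theta))+Cn\theta_k^2/\delta,\qquad0<\delta<1 .\tag{9}
$$

*For a fixed plan, $\psi(u_k(\theta))$ can be replaced by $u_k(\theta)$.*

We combine this with the van Trees inequality [Gill and Levit (1995)], as Belitser and Levit (1995) did in the sequence model. Bounding the Fisher information of a constrained protocol through the full-data score is also the approach of Barnes, Han and Özgür (2020) to communication constraints.

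**Lemma 3.** *Let $\tau\in\Theta(a,L)$ be nonnegative and nonincreasing, and let it depend on $n$ so that $n\tau_1^4\to0$. For each $\delta\in(0,1)$ there is an integer $b=b(\delta)$ such that, for large $n$, every method with budget $m$ satisfies*

$$
\mathscr R[\hat y;\Theta(a,L)]\ge(1+\delta)^{-1}\,\Phi(\{\tau_{k+2b}\},u)
$$

*for some $u\in\mathscr U_m$. For a fixed plan this holds with $\Phi^0$ and with $u_k=u_k(\theta)$, which does not depend on $\theta$.*

Lemmas 2 and 3 are proved in Section 4.

### 3.3. *Selection by an approximate residual*

The next lemma shows that selecting on $e(t)$ is nearly as good as selecting on the unobserved error.

**Lemma 4.** *Let $e=\varepsilon+\sum_i\Delta_ix_i$, where $\Delta$ is nonrandom and $\|\Delta\|\le\Lambda^{-2}$. Let $n^{-1}\le u\le1$ and $I=\mathbf 1\{|e|>z(u)\}$. Then, for every $k$,*

$$
\mathbb EI\le(1+\Lambda^{-1})u,\qquad
\mathbb E(x_k^2e^2I)\le(1+\Lambda^{-1})\psi(u),
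$$

$$
|\mathbb E(x_keI)-\Delta_k\psi(u)|\le\Lambda^{-1}|\Delta_k|\psi(u).
$$

The proof is in the Appendix.

### 3.4. *Blockwise constant allocations suffice*

The definition of the blocks gives

$$
J\le2\lambda^2,\qquad N\le2\sqrt{nm},\qquad\Lambda^3\le n_j\le(1+2/\lambda)n_{j-1},\quad j=1,\dots,J .\tag{10}
$$

The following argument adapts the shift by one block in Lemma 4 of Goldenshluger and Tsybakov (2001).

**Lemma 5.** *Let $m\ge\exp\sqrt\lambda$, $c>0$ and $u\in\mathscr U_m$. Write $\bar u_j$ for the mean of $u_k$ over $B_j$, and put*

$$
u'_j=\max\{n^{-1},(1-7/\lambda)\bar u_{j-1}\},\qquad h'_j=(1-ca_{\kappa_j})_+ .
$$

*Then $(u',h')$ satisfies (4), and for all $\theta\in\Theta(a,L)$,*

$$
\sum_{j=1}^J\Big[(1-h'_j)^2E_j+\frac{n_j(h'_j)^2}{n\psi(u'_j)}\Big]\le(1+C/\lambda)F(c,u).
$$

*The same holds with $u'_j$ in place of $\psi(u'_j)$ and $F^0$ in place of $F$.*

**Proof.** By (10),

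$$
\sum_jn_ju'_j\le N/n+(1+2/\lambda)(1-7/\lambda)m\le(1-4/\lambda)m .
$$

For $k\in B_j$ we have $1-h'_j\le ca_k$, so the bias terms add up to at most $c^2L^2$. For $k\in B_{j-1}$ we have $h'_j\le(1-ca_k)_+$. Since $1/\psi$ is convex,

$$
\frac{n_{j-1}(h'_j)^2}{\psi(\bar u_{j-1})}\le\sum_{k\in B_{j-1}}\frac{(1-ca_k)_+^2}{\psi(u_k)} .
$$

It remains to use (10) and the inequality $\psi(u'_j)\ge(1-7/\lambda)\psi(\bar u_{j-1})$, which follows from concavity. The same steps apply when $\psi$ is replaced by the identity. $\square$

## 4. Proofs

**Proof of Lemma 2.** Fix $\theta$ and $k$, and write $\vartheta=\theta_k$.

*Step 1: a score for the record.* The full-data score for $\theta_k$ is $\sum_t\zeta_t$, where

$$
\zeta_t=x_k(t)\varepsilon(t)=x_k(t)\big(\eta_t-\vartheta x_k(t)\big),\qquad\eta_t=y(t)-\sum_{i\ne k}\theta_ix_i(t).
$$

Thus $\partial\mathbb E_\theta T/\partial\theta_k=\mathbb E_\theta(T\sum_t\zeta_t)$.

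Let $\mathscr H$ be generated by $\omega$, the responses and all $x_i(t)$ with $i\ne k$. The pairs $(x_k(t),\eta_t)$ are i.i.d., and they are independent of $\omega$ and of the other covariates. Hence, given $\mathscr H$, the variables $x_k(t)$ are independent, and the law of $x_k(t)$ depends on $\eta_t$ only. Put $\mu_t=\mathbb E_\theta(\zeta_t\mid\eta_t)$.

Let $A_t$ indicate that $x_k(t)$ is read. For $s\ne t$, let $A_{st}$ indicate that $x_k(s)$ and $x_k(t)$ are both read, in this order. Suppose we change the single entry $x_k(t)$ and keep everything else fixed, the responses included. The run of the plan is unaffected until that entry is requested, and it is entirely unaffected if the entry is never requested. Therefore

$$
A_t,\quad A_{st}\quad\text{and}\quad(1-A_t)T\quad\text{do not depend on }x_k(t).\tag{11}
$$

Define

$$
S=\sum_t\mu_t+\sum_tA_t(\zeta_t-\mu_t).
$$

Then $\sum_t\zeta_t-S=\sum_t(1-A_t)(\zeta_t-\mu_t)$. Integrating first over $x_k(t)$ and using (11), we see that each term of this sum is orthogonal to $T$ and to the constants. This proves the two identities for $S$.

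The $\mu_t$ are independent and centered, and the second sum in $S$ has mean zero given $\mathscr H$. The terms of the second sum are orthogonal. Indeed, $A_sA_t=A_{st}+A_{ts}$, and integration over $x_k(t)$ gives $\mathbb E_\theta[A_{st}(\zeta_s-\mu_s)(\zeta_t-\mu_t)]=0$. Using (11) once more, we obtain

$$
\mathbb E_\theta S^2\le\sum_t\mathbb E_\theta\mu_t^2+\sum_t\mathbb E_\theta\big[A_t\,\mathbb E_\theta(\zeta_t^2\mid\eta_t)\big].\tag{12}
$$

*Step 2: the contribution of one case.* For real $\eta$ and $i=0,1,2$, let

$$
p_i(\eta)=\mathbb E\big[x_k^i(\eta-\vartheta x_k)^i\exp(\vartheta x_k\eta-\vartheta^2x_k^2/2)\big].
$$

The density of $\eta_t$ is $p_0\varphi$, and $\mathbb E_\theta(\zeta_t^i\mid\eta_t)=(p_i/p_0)(\eta_t)$. Jensen's inequality gives $p_0\ge e^{-\vartheta^2/2}$.

At $\vartheta=0$ we have $p_1=0$ and $p_2=\eta^2$. Take $\vartheta_0^2=\min(1,H/10)$. Since $|\vartheta x\eta|\le Hx^2/4+\vartheta^2\eta^2/H$, Assumption 1 bounds the derivatives of $p_1$ and $p_2$ in $\vartheta$ by $Ce^{\eta^2/8}$ for $|\vartheta|\le\vartheta_0$. Consequently,

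$$
|p_1(\eta)|+|p_2(\eta)-\eta^2|\le C|\vartheta|e^{\eta^2/8}.\tag{13}
$$

In particular, $\mathbb E_\theta\mu_t^2=\int(p_1^2/p_0)\varphi\le C\vartheta^2$.

Let $g(\eta)=\mathbb E_\theta(A_t\mid\eta_t=\eta)$ and $w=\int g\varphi$. Because $0\le g\le1$, the Neyman–Pearson lemma gives $\int\eta^2g\varphi\le\psi(w)$. By (13), the Cauchy–Schwarz inequality and $w\le\psi(w)$,

$$
\mathbb E_\theta\big[A_t\,\mathbb E_\theta(\zeta_t^2\mid\eta_t)\big]=\int gp_2\varphi\le\psi(w)+C|\vartheta|\sqrt w\le(1+\delta)\psi(w)+C\vartheta^2/\delta .
$$

Further, $\mathbb E_\theta A_t=\int gp_0\varphi\ge e^{-\vartheta^2/2}w$. By concavity,

$$
\psi(w)\le e^{\vartheta^2/2}\psi(\mathbb E_\theta A_t)\le\psi(\mathbb E_\theta A_t)+\vartheta^2 .
$$

Substituting these bounds in (12) and applying Jensen's inequality to the sum over $t$ proves (9).

For a fixed plan, $g$ is constant and $\int\eta^2g\varphi=w$. The same argument then applies with the identity in place of $\psi$. $\square$

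**Proof of Lemma 3.** We may assume that the maximal risk is finite. Let $T_k$ be the conditional expectation of $\hat y\,x_k(n+1)$ given the record. It does not depend on $\theta$, and Bessel's inequality gives

$$
\mathbb E_\theta[\hat y-y(n+1)]^2-1\ge\sum_k\mathbb E_\theta(T_k-\theta_k)^2 .\tag{14}
$$

Truncating $T_k$ to $[-L/a_1,L/a_1]$ preserves (14), so we take $T_k$ bounded.

Choose an integer $q\ge2$ with $(q+2)/(q-1)\le1+\delta/2$, and let $b=q^2$. Put $I_i=\{(i-1)b+1,\dots,ib\}$ and $t_i=\tau_{(i+1)b}$. Under our prior the vectors $\theta_{I_i}$ are independent, with densities

$$
\pi_i(v)\propto\big(1-\|v\|^2/(bt_i^2)\big)_+^q,\qquad v\in\mathbb R^b,
$$

and $\theta_{I_i}=0$ if $t_i=0$. This prior is supported on $\Theta(a,L)$, since by monotonicity

$$
\sum_ka_k^2\theta_k^2\le\sum_ia_{ib}^2\,bt_i^2\le\sum_i\sum_{k\in I_{i+1}}a_k^2\tau_k^2\le L^2 .
$$

Let $u_k$ be the prior mean of $u_k(\theta)$. Then $u\in\mathscr U_m$.

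Suppose that $t_i>0$ and $k\in I_i$. The variable $Z=\|\theta_{I_i}\|^2/(bt_i^2)$ has the beta distribution with parameters $b/2$ and $q+1$. By symmetry, $\mathbb E\theta_k^2\le t_i^2$ and

$$
\mathbb E(\partial_k\ln\pi_i)^2=\frac{4q^2}{b^2t_i^2}\,\mathbb E\frac Z{(1-Z)^2}
=\frac{4q^2}{b^2t_i^2}\,\frac{(b/2)(b/2+q)}{q(q-1)}=\frac{q+2}{(q-1)t_i^2}.
$$

Since $|\theta_k|\le q\tau_1\to0$, Lemma 2 applies on the support of the prior. Integration by parts in $\theta_k$ yields

$$
\mathbb E\big[(T_k-\theta_k)(S+\partial_k\ln\pi_i)\big]=1,
$$

and $S$ is orthogonal to $\partial_k\ln\pi_i$. By the Cauchy–Schwarz inequality, (9) and the concavity of $\psi$,

$$
\frac1{\mathbb E(T_k-\theta_k)^2}\le(1+\delta)n\psi(u_k)+\frac{Cnt_i^2}\delta+\frac{1+\delta/2}{t_i^2}
\le(1+\delta)\big(n\psi(u_k)+t_i^{-2}\big).
$$

The last step uses $nt_i^4\le n\tau_1^4\to0$. As $t_i\ge\tau_{k+2b}$, summation over $k$ and (14) prove the claim. For a fixed plan, use the last sentence of Lemma 2. $\square$

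**Proof of Theorem 1.** Let $\tau^*$ be the nonincreasing maximizer in Lemma 1, and let $s=\lceil\lambda n^{1/(4\beta+2)}\rceil$. The sequence $\tau_k=\tau^*_{k+s}$ belongs to $\Theta(a,L)$. Moreover,

$$
\tau_1^2\le L^2\Big/\sum_{k\le s}a_k^2\le Cs^{-2\beta-1},
$$

so $n\tau_1^4\to0$.

Fix $\delta\in(0,1)$, take $b$ and $u$ from Lemma 3, and put $s'=s+2b$. Define $v_k=\min(1,\delta m/s')$ for $k\le s'$, and $v_{k+s'}=u_k$ for $k\ge1$. Then $v/(1+\delta)\in\mathscr U_m$, and $\psi(v_k/(1+\delta))\ge\psi(v_k)/(1+\delta)$. Lemmas 1 and 3 give

$$
r_{n,m}\le(1+\delta)\Phi(\tau^*,v)\le(1+\delta)\frac{s'}n\max\Big(1,\frac{s'}{\delta m}\Big)+(1+\delta)^2\,\mathscr R[\hat y;\Theta(a,L)].
$$

By (8), $s'/D$ is bounded by a negative power of $n$, and the first term on the right is at most $2\delta^{-1}(s'/D)D^{-2\beta}$. This is $o(r_{n,m})$ by Lemma 1(ii). Since $\delta$ is arbitrary, the first assertion follows. For fixed plans, repeat the argument with $\Phi^0$, noting that $r^0_{n,m}\ge r_{n,m}$. $\square$

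**Proof of Theorem 2.** Estimating block energies in order to choose a filter goes back to Efroimovich and Pinsker (1984). The first stage can be small because the norm of a long vector is easier to estimate than the vector itself. A related observation is used by Szabó and van Zanten (2022) in distributed estimation. All bounds below are uniform in $\theta\in\Theta(a,L)$.

*Step 1: the first stage.* The vector $x_{(j)}y$ has mean $\theta_{(j)}$. By (7) and the Cauchy–Schwarz inequality, its covariance matrix has spectral norm at most $C$. Hence

$$
\mathbb E\|\bar\theta_{(0)}-\theta_{(0)}\|^2\le C\kappa_1/\nu,\qquad\mathbb E\|\bar\theta_{(j)}-\theta_{(j)}\|^2\le CV_j,\quad j\ge1 .\tag{15}
$$

Each of the $G$ independent inner products for block $j$ has mean $E_j$ and variance at most $C(E_j/\nu_j+n_j/\nu_j^2)$. By (10), twice its standard deviation is at most

$$
E_j/\lambda+CV_j\big(\lambda/n_j+n_j^{-1/2}\big)\le E_j/\lambda+V_j/\Lambda .
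$$

By the inequalities of Chebyshev and Hoeffding, the median deviates from $E_j$ by more than this with probability at most $e^{-G/8}\le n^{-2}$.

Let $\Omega$ be the event that no median does so and that $\|\bar\theta_{(0)}-\theta_{(0)}\|^2\le1/\kappa_1$. It depends on the first $\nu$ cases only, and

$$
\mathbb P(\Omega^c)\le Jn^{-2}+C\kappa_1^2/\nu\le n^{-1+o(1)} .\tag{16}
$$

On $\Omega$ we have

$$
(1-1/\lambda)E_j-2\min(E_j,V_j/\Lambda)\le\hat E_j\le(1+1/\lambda)E_j .\tag{17}
$$

Also $e(t)=\varepsilon(t)+\sum_k\Delta_kx_k(t)$, where $\Delta_k=\theta_k$ for $k>\kappa_1$. On $\Omega$,

$$
\|\Delta\|^2\le\kappa_1^{-1}+C\kappa_1^{-2\beta}\le\Lambda^{-4}.
$$

So on $\Omega$, Lemma 4 applies to the cases $t>\nu$, conditionally on the first $\nu$ cases. We write $\mathbb E'$ for this conditional expectation.

*Step 2: the budget.* The first stage reads at most

$$
n\kappa_1+2G\sum_jn_j\nu_j\le n\kappa_1+2GJ\lambda^{-5}nm\le2nm/\lambda
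$$

values. Hence the method has budget $m$.

On $\Omega$, the numbers of readings requested in the cases $t>\nu$ are conditionally i.i.d. and lie in $[0,N]$. By (4) and Lemma 4, their mean is at most $(1-3/\lambda)m$, and so their variance is at most $Nm$. Bernstein's inequality shows that their sum exceeds $(1-2/\lambda)nm$ with conditional probability at most $\exp\{-nm/(3N\lambda^2)\}\le n^{-2}$.

The prediction risk of (5) equals $\mathbb E\|\hat\theta^*-\theta\|^2$. For large $n$ we have $\|\theta\|\le\lambda$, so the projection does not increase the error, and the loss never exceeds $4\lambda^2$. Together with (16), this gives

$$
\mathbb E\|\hat\theta^*-\theta\|^2\le\mathbb E\big[\|\hat\theta-\theta\|^2\mathbf 1(\Omega)\big]+n^{-1+o(1)},\tag{18}
$$

where $\hat\theta$ is computed as if the second stage were always carried out.

*Step 3: the risk on $\Omega$.* Put

$$
K_1=\sum_{j=1}^J\min(E_j,V_j/\Lambda),\qquad K_2=\sum_{j=1}^J\min(V_j,E_j/\Lambda).
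$$

If $\hat E_j\ge\Lambda V_j$, then (17) implies the nonrandom inequality $V_j\le2E_j/\Lambda$. By (15), such blocks contribute at most $CK_2$ to the right side of (18).

If $\hat E_j<\Lambda V_j$, then (17) gives $E_j\le2\Lambda V_j$, and hence $\Lambda^{-2}E_j\le2\min(E_j,V_j/\Lambda)$. By Lemma 4,

$$
\mathbb E'\|\hat\theta_{(j)}-\theta_{(j)}\|^2\le(1-\hat h_j+\Lambda^{-1})^2E_j+(1+\Lambda^{-1})\frac{n_j\hat h_j^2}{(n-\nu)\psi(\hat u_j)} .
$$

Using $(x+x')^2\le(1+1/\lambda)x^2+(1+\lambda)x'^2$ and (17), we bound this by

$$
(1+C/\lambda)\Big[(1-\hat h_j)^2\hat E_j+\frac{n_j\hat h_j^2}{n\psi(\hat u_j)}\Big]+C\lambda\min(E_j,V_j/\Lambda).
$$

For any $c>0$ and $u\in\mathscr U_m$, Lemma 5 and (17) give

$$
\hat R(\hat u,\hat h)\le\hat R(u',h')\le(1+C/\lambda)F(c,u).
$$

Adding the block $B_0$ and the coordinates beyond $N$, we arrive at

$$
\mathbb E\|\hat\theta^*-\theta\|^2\le(1+C/\lambda)F(c,u)+C\lambda(K_1+K_2)+CN^{-2\beta}+n^{-1+o(1)} .\tag{19}
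$$

*Step 4: the remainder terms.* For every $K\ge1$,

$$
\sum_{j:\,\kappa_j<K}V_j\le C\lambda^4\frac Kn\max\Big(1,\frac Km\Big),\qquad\sum_{j:\,\kappa_j\ge K}E_j\le CK^{-2\beta}.
$$

Split the sum $K_1$ at $K=D\Lambda^{1/4}$ and the sum $K_2$ at $K=D\Lambda^{-1/(4\beta)}$. By (8),

$$
K_1+K_2\le C\lambda^4D^{-2\beta}\big(\Lambda^{-1/2}+\Lambda^{-\beta/2}+\Lambda^{-1/(4\beta)}\big).
$$

Furthermore, $N/D\ge n^{\beta/(2\beta+2)}$ and $D^{-2\beta}\ge n^{-1+1/(2\beta+2)}$. By Lemma 1(ii), the last three terms of (19) are $o(r_{n,m})$. Taking the infimum over $(c,u)$ proves the first assertion.

*Step 5: fixed plans.* Given $u\in\mathscr U_m$, modify the second stage in three ways:

- use the nonrandom $u'$ of Lemma 5 instead of $\hat u$, and minimize over $h$ only;
- replace $\psi$ by the identity;
- replace the condition $|e(t)|>z(u'_j)$ by $|\xi_t|>z(u'_j)$, where the $\xi_t$ are auxiliary independent standard normal variables.

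The resulting plan is fixed. The selection indicator is now independent of the data, while $\mathbb E(x_ke)=\Delta_k$ and $\mathbb E(x_k^2e^2)\le1+C\|\Delta\|^2$. Hence the conclusions of Lemma 4 hold with the identity in place of $\psi$. Steps 1–4 then show that this method satisfies

$$
\mathscr R[\hat y;\Theta(a,L)]\le(1+o(1))\inf_{c>0}F^0(c,u)\tag{20}
$$

on every ellipsoid satisfying Assumption 3. Here we used $F^0(c,u)\ge r_{n,m}$ to absorb the remainder terms. A nearly optimal choice of $u$ gives the second assertion. $\square$

**Proof of Theorem 3.** (i) Take $c=c_n$, $u_k=\min(1,m/d_n)$ for $k\le d_n$, and $u_k=0$ otherwise. This gives $r_{n,m}\le\max(1,d_n/m)\,r_n$, which proves sufficiency.

For necessity, let $h_k=(1-c_na_k)_+$ and $\tau_k^2=h_k/[n(1-h_k)]$. By (3), $\tau\in\Theta_\beta(L)$. For every $u\in\mathscr U_m$,

$$
\Phi(\tau,u)=\frac1n\sum_k\frac{h_k}{1-h_k(1-\psi(u_k))}\ge r_n+\frac1n\sum_kh_k^2\big(1-\psi(u_k)\big).
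$$

Suppose that $m\le(1-3\delta)d_n$ along a subsequence, with $\delta>0$, and let $d=\lfloor(1-\delta)d_n\rfloor$. For large $n$ in the subsequence, $m/d\le1-\delta$. Jensen's inequality gives

$$
\sum_{k\le d}h_k^2\big(1-\psi(u_k)\big)\ge\big[1-(1-\delta)^\beta\big]^2\big[1-\psi(1-\delta)\big]d .
$$

Since $r_n\le d_n/n$, Lemma 1(i) shows that $r_{n,m}/r_n$ stays away from $1$ along the subsequence.

(ii) Write $c=d^{-\beta}$ with real $d>0$, and put

$$
h_k=(1-(k/d)^\beta)_+,\qquad S_d=\sum_kh_k,\qquad v(d)=\inf_{u\in\mathscr U_m}\frac1n\sum_k\frac{h_k^2}{\psi(u_k)} .
$$

Then $r_{n,m}=\inf_d\{L^2d^{-2\beta}+v(d)\}$. The function $v$ is nondecreasing, and $S_d\sim\beta d/(\beta+1)$ as $d\to\infty$. If $S_d\ge m$, then

$$
\frac{S_d^2}{n\,d\,\psi(m/d)}\le v(d)\le\frac{S_d}{n\,\psi(m/S_d)} .\tag{21}
$$

The left inequality follows from the Cauchy–Schwarz inequality and the concavity bound $\sum_{k\le d}\psi(u_k)\le d\,\psi(m/d)$. For the right one, take $u_k=mh_k/S_d$ and use $\psi(u_k)\ge h_k\psi(m/S_d)$.

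Put $w=(\beta+1)^{-1}\ln(n/m^{2\beta+1})$, which tends to infinity, and consider

$$
f(d)=L^2d^{-2\beta}+\frac{\beta^2d^2}{(\beta+1)^2nmw}.
$$

The minimum of $f$ is the right side of (6). It is attained at a point $d_*\asymp(nmw)^{1/(2\beta+2)}$, for which $d_*/m\to\infty$ and $2\ln(d_*/m)\sim w$.

Fix $A>1$. By (21) and $\psi(u)\sim2u\ln(1/u)$, $v(d)$ is asymptotic to the second term of $f(d)$, uniformly over $d_*/A\le d\le Ad_*$. If $A$ is large enough, other values of $d$ cannot do better. Indeed, for $d<d_*/A$ the bias term alone exceeds $f(d_*)$, and for $d>Ad_*$ we have $v(d)\ge v(Ad_*)>f(d_*)$. This proves (6).

With the identity in place of $\psi$, the same argument applies with $w=1$ and gives the formula for $r^0_{n,m}$. $\square$

**Proof of Theorem 4.** (i) Let $u_k$ be the expected fraction of cases in which the $n$th plan reads $x_k$. Put $M=nm/\lambda$ and

$$
U_n(\gamma)=\sum_{M^\gamma<k\le2M^\gamma}u_k,\qquad0<\gamma<1/2 .
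$$

Each index $k$ is counted for a set of $\gamma$ of length at most $\ln2/\ln M\le1/\lambda$. Hence $\int_0^{1/2}U_n(\gamma)\,d\gamma\le m/\lambda$. By Fatou's lemma,

$$
\liminf_{n\to\infty}\ nU_n(\gamma)/M<\infty\qquad\text{for almost every }\gamma .
$$

Such values of $\gamma=1/(2\beta+2)$ correspond to almost every $\beta>0$. Fix one of them, and pass to a subsequence along which $nU_n(\gamma)\le AM$ for a constant $A$.

Let $d=M^\gamma$, so that $d^{2\beta+2}=M$. Take $\tau_k^2=L^2(3d)^{-2\beta-1}$ for $k\le3d$, and $\tau_k=0$ otherwise. Then $\tau\in\Theta_\beta(L)$, and

$$
n\tau_1^4\le CnM^{-(2\beta+1)/(\beta+1)}\to0 .
$$

Lemma 3 with $\delta=1/2$ and the Cauchy–Schwarz inequality give

$$
\mathscr R[\hat y;\Theta_\beta(L)]\ge\frac23\sum_{d<k\le2d}\frac1{nu_k+\tau_1^{-2}}
\ge\frac23\cdot\frac{(d/2)^2}{nU_n(\gamma)+2d\tau_1^{-2}}\ge\frac{d^2}{6(A+C)M}.
$$

Since $d^2/M=M^{-\beta/(\beta+1)}$, this proves (i).

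(ii) Use the method of (20) with $u_k=\min\{1,m/(2k\lambda)\}$ for $k\le n$, and $u_k=0$ otherwise. This sequence belongs to $\mathscr U_m$ and does not depend on $(\beta,L)$. For $1\le d\le n$,

$$
F^0(d^{-\beta},u)\le L^2d^{-2\beta}+\frac dn+\frac{2d^2}M .
$$

The choice $d=\min\{n^{1/(2\beta+1)},M^{1/(2\beta+2)}\}$ gives the result, because $r_n\asymp n^{-2\beta/(2\beta+1)}$. $\square$

## Appendix

**Proof of Lemma 1.** (i) We use the following case of the minimax theorem of Fan (1953). Let $\mathscr K$ be a compact convex set and $\mathscr Y$ a convex set. If a real function on $\mathscr K\times\mathscr Y$ is continuous and concave in its first argument and convex in its second, then $\max_{\mathscr K}\inf_{\mathscr Y}=\inf_{\mathscr Y}\max_{\mathscr K}$.

Let $\mathscr K=\{s:s_k\ge0,\ \sum_ka_k^2s_k\le L^2\}$, which is compact in $\ell_1$ because $a_k\to\infty$. Consider

$$
R(s;u,h)=\sum_k(1-h_k)^2s_k+\frac1n\sum_k\frac{h_k^2}{\psi(u_k)},
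$$

and let $\mathscr Y$ consist of the pairs $u\in\mathscr U_m$, $h\in[0,1]^{\mathbb N}$ for which the second sum is finite. The function $R$ is affine and continuous in $s$. It is convex in $(u,h)$, because $h^2/p$ is jointly convex and nonincreasing in $p$, and $\psi$ is concave. So the theorem applies.

With $s_k=\tau_k^2$, minimization over $h$ gives $\Phi(\tau,u)$. On the other hand, the maximum of the first sum over $\mathscr K$ is $c^2L^2$, where $c=\sup_k(1-h_k)/a_k$. Among all $h$ for which this supremum is at most a given $c$, the second sum is smallest at $h_k=(1-ca_k)_+$. Hence $\inf_{\mathscr Y}\max_{\mathscr K}R=r_{n,m}$, which proves the identity.

Finally, list the nonzero $|\tau_k|$ in nonincreasing order. This leaves $\inf_u\Phi(\tau,u)$ unchanged and does not increase $\sum_ka_k^2\tau_k^2$. The proof for $\Phi^0$ is the same.

(ii) Let $d=\lceil D\rceil\le n$. If $ca_d\ge1/2$, then $F(c,u)\ge L^2/(4a_d^2)\ge D^{-2\beta}/C$.

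Otherwise $1-ca_k\ge1/2$ for all $k\le d$. For large $n$,

$$
\psi(u_k)\le4\lambda u_k+\mathbb E\big[\xi^2\mathbf 1\{\xi^2>4\lambda\}\big]\le4\lambda u_k+n^{-1},
$$

and so $\sum_{k\le d}\psi(u_k)\le\min(d,5\lambda m)$. By the Cauchy–Schwarz inequality and (8),

$$
F(c,u)\ge\frac{d^2}{4n\min(d,5\lambda m)}\ge\frac{D^{-2\beta}}{20\lambda}.\qquad\square
$$

**Proof of Lemma 4.** For real $g$ and $i=0,1,2$, put

$$
W_i(g)=\int_{|s|>z(u)}s^i\varphi(s-g)\,ds .
$$

Then $W_0(0)=u$, $W_2(0)=\psi(u)$, $W_1'(g)=W_2(g)-gW_1(g)$ and $W_1^2\le W_0W_2$. Let $W$ denote any of $W_0$, $W_1'$ and $W_2$. We have $W(0)\ge1/n$, and $|W(g)|\le C(1+g^2)$ for all $g$.

Suppose that $|g|\le\lambda\Lambda^{-2}$. For $|s|\le\lambda$ we have $\varphi(s-g)/\varphi(s)=1+O(\lambda^2\Lambda^{-2})$, and the region $|s|>\lambda$ contributes $O(n^{-3})$ to each integral. It follows, first for $W_0$ and $W_2$ and then for $W_1'$, that

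$$
|W(g)-W(0)|\le C\lambda^2\Lambda^{-2}W(0).
$$

Now let $g=\sum_iv_ix_i$, where $\|v\|\le\Lambda^{-2}$. By (7), $\mathbb P\{|g|>\lambda\Lambda^{-2}\}=O(n^{-6})$. Applying the Cauchy–Schwarz inequality on this event, we obtain, for $Z=1$ and for $Z=x_k^2$,

$$
\big|\mathbb E[ZW(g)]-W(0)\big|\le C\lambda^2\Lambda^{-2}W(0)+Cn^{-3}\le\Lambda^{-1}W(0).\tag{22}
$$

Taking $v=\Delta$ and conditioning on the covariates gives the first two inequalities of the lemma.

For the third, put $g_s=\sum_{i\ne k}\Delta_ix_i+s\Delta_kx_k$, $0\le s\le1$. The variable $x_k$ is centered and independent of $g_0$, so $\mathbb E[x_kW_1(g_0)]=0$. Therefore

$$
\mathbb E(x_keI)=\mathbb E[x_kW_1(g_1)]=\Delta_k\int_0^1\mathbb E\big[x_k^2W_1'(g_s)\big]\,ds .
$$

Since $W_1'(0)=\psi(u)$, inequality (22) applied to each $g_s$ completes the proof. $\square$
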